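# Approximate solutions for singular inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the approximate solutions of a $C^2$ system $F(x)\in K$, and of all nearby systems, are close to exact solutions. The set $K$ is closed and convex, and no constraint qualification is assumed. Call a solution *stable* if, for every small quadratic perturbation of the system, the solutions near it persist under small changes of the right-hand side. In Hilbert spaces, we show that this qualitative property implies an error bound of order $1/2$, uniformly under $C^2$-small perturbations.

When $F$ takes values in $\mathbb R^m$, we characterize the stable solutions by a second-order index condition at the point, and we compute the best constant in the error bound. The optimal order of such a uniform bound is then always $1$ or $1/2$. In the same setting, we give a point estimate that does not assume solvability and succeeds near every stable solution. Under an eigenvalue condition on $F''(x_0)$, we also prove a sharp second-order counterpart of the estimate of Li and Ng for cones in $\mathbb R^m$, with no condition on $F'(x_0)$.

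**Key words.** conic inequality systems, point estimates, singular solutions, Hölder error bounds, stability

**AMS subject classifications.** 49J53, 90C31, 47J07, 65H10

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, let $K\subseteq Y$ be nonempty, closed and convex, and let $F$ be a smooth map from an open subset of $X$ to $Y$. We study the system
$$F(x)\in K, \tag{1.1}$$
which for a cone $K$ is the conic inequality $F(x)\ge_K0$. Write $S$ for its solution set and $e(x):=d(F(x),K)$ for its residual. A computation produces a point $x_0$ with small residual, usually for a system whose data are themselves approximate. One wants to conclude that $S$ is nonempty and that $d(x_0,S)$ is small.

Near a known solution $\bar x$, the classical answer is due to Robinson [18]. If
$$0\in\operatorname{int}\big(F(\bar x)+\operatorname{im}F'(\bar x)-K\big), \tag{1.2}$$
then $d(x,S)\le c\,e(x)$ near $\bar x$, uniformly for all nearby systems. Without (1.2), finite-dimensional analytic systems still have Hölder error bounds [16]. These concern one fixed system, however, and their exponents can be exponentially small in the dimension [6].

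Point estimates, which go back to Smale [19], use data at $x_0$ and do not assume that a solution exists. Dedieu [9] obtained them for analytic inequality systems under a nonsingularity assumption. Li and Ng [15] treated general cones. They assume a $\gamma$-condition on $F''$, and that $\operatorname{im}F'(x_0)$ is closed and contains $K$, $F(x_0)$ and the images of $F''(x)$. With $\xi:=\|F'(x_0)^\dagger\|\,e(x_0)$ and $1<\tau\le(2+\sqrt2)/2$, their theorem gives the sharp implication
$$\gamma\xi\le\frac{\tau-1}{\tau(2\tau-1)}\quad\Longrightarrow\quad d(x_0,S)\le\tau\xi. \tag{1.3}$$
Their assumptions allow $F'(x_0)$ to be nonsurjective, but only when the whole system lies in a subspace onto which $F'(x_0)$ is surjective. There are also point estimates for isolated multiple zeros of complex systems [7, 12], which do not address real inequalities.

How far can nonsingularity be removed? The inequalities $x^2\ge0$ and $x^3\ge0$ both violate (1.2) at $0$. Near $0$, every system $C^2$-close to the first satisfies $d(x,S)\le 2e(x)^{1/2}$. Arbitrarily close to the second there are systems with an isolated solution, which disappears under a further perturbation. We prove that this contrast is the general one.

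1. If a system has an error bound of *any* form that is uniform under small quadratic perturbations, then it has one of order $1/2$. This holds in all Hilbert spaces, and even for all multifunctions with closed graph (Theorem 2.1).
2. For $Y=\mathbb R^m$ and every closed convex $K$, such a bound holds if and only if an index condition holds at the solution. The condition involves $F'$, $F''$ and the limiting curvatures of $K$, and it determines the best constant (Theorem 2.2).
3. For $Y=\mathbb R^m$, there is a point estimate that succeeds wherever such a bound is possible (Theorem 2.3).
4. For cones in $\mathbb R^m$, an eigenvalue condition on $F''(x_0)$ gives a sharp second-order analogue of (1.3), whatever $F'(x_0)$ may be (Theorem 2.4).

The closest earlier work gives sufficient conditions. For equations, and for finitely many scalar inequalities, our index condition reduces to that of Agrachev and Sarychev [2] and Arutyunov [3]. Its sufficiency in those cases is not claimed as new. For square-root estimates under index or 2-regularity assumptions, see [1, 4, 5] and [17, Appendix B]. Hölder regularity of general multifunctions is studied in [11, 13], and first-order stability of error bounds and regularity in [10, 18].

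To our knowledge, the new points are the automatic exponent, the necessary and sufficient criterion for arbitrary convex sets in $\mathbb R^m$, its exact constant, and the two point estimates. The characterization concerns uniform error bounds. As $x^3\ge0$ shows, mere solvability can persist without them.

Section 2 states the results, and section 3 collects the tools. The proofs are in section 4. Section 5 gives applications to scalar and semidefinite systems, the distance to instability, and a superlinearly convergent method.

## 2. Main results

We write $B(x,r)$ for the open ball. A *quadratic* map is a continuous polynomial of degree at most two. Fix an open ball $U$ centered at $\bar x$, and for a $C^2$ map $g:U\to Y$ put
$$\|g\|_U:=\sup_{x\in U}\max\{\|g(x)\|,\|g'(x)\|,\|g''(x)\|\}.$$
Let $\Phi:X\rightrightarrows Y$ have closed graph, with $0\in\Phi(\bar x)$. Set
$$S_g:=\{x\in U:0\in\Phi(x)+g(x)\},\qquad e_g(x):=d\big(0,\Phi(x)+g(x)\big).$$
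For (1.1), we assume that $F$ is $C^2$ near $\overline U$ and take $\Phi(x):=F(x)-K$ on $\overline U$, with empty values elsewhere. Then $e_g(x)=d(F(x)+g(x),K)$.

**Definition.** The solution $\bar x$ is *stable* if there is $\varepsilon_0>0$ such that, for every quadratic $g$ with $\|g\|_U<\varepsilon_0$ and every $x\in S_g\cap B(\bar x,\varepsilon_0)$,
$$d(x,S_{g-y})\to0\quad\text{as } y\to0 \text{ in } Y.$$

No rate and no uniformity in $x$ or $g$ is required. The definition does not depend on $U$, because the norms $\|\cdot\|_U$ are equivalent on quadratic maps.

**Theorem 2.1.** *Let $X,Y$ be Hilbert spaces, let $\Phi$ have closed graph, and let $0\in\Phi(\bar x)$. The following are equivalent.*

(i) *$\bar x$ is stable.*

(ii) *There are $\varepsilon>0$ and a function $\varphi$ with $\varphi(0+)=0$ such that $d(x,S_g)\le\varphi(e_g(x))$ whenever $g$ is quadratic, $\|g\|_U<\varepsilon$, $x\in B(\bar x,\varepsilon)$ and $0<e_g(x)<\varepsilon$.*

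(iii) *There are $c,\varepsilon>0$ such that, for every $C^2$ map $g$ with $\|g\|_U<\varepsilon$,*
$$d(x,S_g)\le c\,e_g(x)^{1/2}\quad\text{for all }x\in B(\bar x,\varepsilon). \tag{2.1}$$

For the remaining theorems let $Y=\mathbb R^m$. The metric projection $\Pi$ onto $K$ is differentiable almost everywhere. Let $\partial_B\Pi(y)$ be the set of limits of $\Pi'(y_k)$ over points of differentiability $y_k\to y$. The *index* $\operatorname{ind}H$ of a quadratic form $H$ is the supremum of the dimensions of the subspaces on which $H$ is negative definite.

For a point $x_0$, write $A:=F'(x_0)$ and $Q:=F''(x_0)$. For $\delta\ge0$, let $\Sigma_\delta$ be the set of pairs $(\lambda,P)$ such that, for some $z\in K$,
$$\|z-F(x_0)\|\le\delta,\quad \lambda\in N_K(z),\quad\|\lambda\|=1,\quad\|A^*\lambda\|\le\delta,\quad P\in\partial_B\Pi(z+\lambda). \tag{2.2}$$
Here $N_K(z)$ is the outward normal cone. The set $\Sigma_\delta$ is compact.

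First take $x_0=\bar x\in S$. By separation, $\Sigma_0$ is empty exactly when (1.2) holds. For $(\lambda,P)\in\Sigma_0$ define
$$q(P):=\operatorname{codim}(\operatorname{im}A+\operatorname{im}P),\qquad X_P:=\{h\in X:Ah\in\operatorname{im}P\},$$
$$H_{\lambda,P}(h):=\langle\lambda,Q(h,h)\rangle+\langle Ah,(P^\dagger-I)Ah\rangle\qquad(h\in X_P),$$
where $P^\dagger$ is the Moore–Penrose inverse. Finally, put
$$\mu:=\sup\big\{\theta\in\mathbb R:\ \operatorname{ind}(H_{\lambda,P}+\theta\|\cdot\|^2)\ge q(P)\ \text{ for all }(\lambda,P)\in\Sigma_0\big\}. \tag{2.3}$$
Lemma 3.1 below gives $P\lambda=0$, so $q(P)\ge1$. Hence $\mu=+\infty$ exactly when (1.2) holds.

**Theorem 2.2.** *Let $X$ be a Hilbert space, let $K\subseteq\mathbb R^m$ be closed and convex, and let $F$ be $C^2$ near a solution $\bar x$ of (1.1). Then $\bar x$ is stable if and only if*
$$\operatorname{ind}H_{\lambda,P}\ge q(P)\quad\text{for all }(\lambda,P)\in\Sigma_0. \tag{2.4}$$
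*This condition is equivalent to $\mu>0$. When it holds, the infimum of the constants $c$ for which (2.1) holds with some $\varepsilon>0$ is $\sqrt{2/\mu}$. The infimum is the same if only affine perturbations $g$ are allowed.*

In particular, a bound as in Theorem 2.1(ii) with $\varphi(t)=o(\sqrt t)$ forces $\mu=+\infty$, and then Robinson's linear bound holds. So there are exactly three cases:

- If $\mu=+\infty$, there is a uniform linear bound.
- If $0<\mu<\infty$, there is a uniform bound of order $1/2$ and no better.
- If $\mu\le0$, there is no uniform bound of any form.

**Example 2.1.** Let $K=\{(a,b):b\ge|a|^p\}$ with $p>1$, let $F(x)=(0,x^2)$ on $\mathbb R$, and let $\bar x=0$. The only multiplier is $\lambda=(0,-1)$. For $p\ge2$, the matrix $P$ has rank one, so $q(P)=1$ and $\mu=2$. For $p<2$, we have $P=0$ and $q(P)=2$, so $\bar x$ is unstable. Indeed, $0$ is then an isolated solution of $(\varepsilon x,x^2)\in K$. Thus the curvature of $K$ matters even when $F'(\bar x)=0$.

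Now let $x_0$ be arbitrary. Call $\theta$ *admissible for* $(F,x_0,\delta)$ if, for each $(\lambda,P)\in\Sigma_\delta$, there is $\sigma\ge0$ such that the form
$$\Psi(h,v):=\langle\lambda,Q(h,h)\rangle+\langle Pv,v-Pv\rangle+\theta\|h\|^2-\sigma\big(\|Ah-Pv\|^2-\delta^2\|h\|^2\big) \tag{2.5}$$
has index at least $m$ on $X\times\mathbb R^m$. This involves only $K$, $F(x_0)$, $F'(x_0)$ and $F''(x_0)$. Restricting to $v=0$ gives a sufficient condition on the $m$th eigenvalue of $\langle\lambda,Q\rangle-\sigma A^*A$, in which $P$ does not appear.

**Theorem 2.3.** *Let $K\subseteq\mathbb R^m$ be closed and convex.*

(a) *Let $\theta>0$, $\beta:=d(F(x_0),K)$ and $r:=\sqrt{2\beta/\theta}$. Suppose that $F$ is $C^2$ near $\overline{B(x_0,r)}$ and that*
$$\|F^{(j)}(x)-F^{(j)}(x_0)\|\le\omega\qquad(j=0,1,2)$$
*on this ball. If $\delta>\omega+\beta+\theta r$ and $\theta+\delta$ is admissible for $(F,x_0,\delta)$, then (1.1) has a solution $x^*$ with*
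$$\|x^*-x_0\|\le\sqrt{2\,d(F(x_0),K)/\theta}.$$

(b) *Let $\bar x$ be a stable solution and let $0<\theta<\mu$. There are $\delta,\omega>0$ such that the hypotheses of* (a) *hold for $F+g$ at $x_0$ whenever $\|x_0-\bar x\|$ and $\|g\|_U$ are small enough.*

**Remark 2.1.** For analytic $F$, the test uses only data at $x_0$. Suppose that $F$ is the sum of its Taylor series on the ball, that $\Gamma\ge1$ satisfies $\|F^{(k)}(x_0)\|\le k!\,\Gamma^k$ for all $k\ge1$, and that $\Gamma r\le1/4$. Summing the differentiated geometric series shows that one may take $\omega=11\Gamma^3r$.

Under a stronger index assumption, the constants can be made sharp. Let $K^*:=\{\lambda:\langle\lambda,z\rangle\ge0\ \forall z\in K\}$, and let $T_x$ be the second-order Taylor polynomial of $F$ at $x$.

**Theorem 2.4.** *Let $K\subseteq\mathbb R^m$ be a nonempty convex cone, not necessarily closed. Let $\nu,\xi>0$, $\gamma\ge0$ and $\tau\ge1$ satisfy*
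$$\gamma\xi\le\frac{\tau^2-1}{\tau(2\tau^2-1)}. \tag{2.6}$$
*Let $F$ be continuous on $\overline{B(x_0,\tau\xi)}$ and twice differentiable at $x_0$. Assume the following.*

1. *$d(F(x_0),K)\le\nu\xi^2/2$.*
2. *For each unit vector $\lambda\in K^*$, the form $\langle\lambda,F''(x_0)(h,h)\rangle-\nu\|h\|^2$ is positive definite on some $m$-dimensional subspace of $X$.*
3. *For $t:=\|x-x_0\|\le\tau\xi$,*
$$\|F(x)-T_{x_0}(x)\|\le\frac\nu2\,\frac{\gamma t^3}{1-\gamma t}.$$

*Then there is $x^*$ with $F(x^*)\in\operatorname{ri}K$ and $\|x^*-x_0\|\le\tau\xi$.*

If $F$ is the sum of its Taylor series on the ball, assumption 3 holds with
$$\gamma=\sup_{k\ge3}\left(\frac{2\|F^{(k)}(x_0)\|}{k!\,\nu}\right)^{1/(k-2)}.$$
The right side of (2.6) is largest at $\tau_*:=\big((5+\sqrt{17})/4\big)^{1/2}$, where the condition reads
$$(\gamma\xi)^2\le\frac{71-17\sqrt{17}}{16}=0.0567\ldots \tag{2.7}$$

**Example 2.2.** Under assumptions 1–3, neither the bound $\tau\xi$ for $1<\tau\le\tau_*$ nor the threshold (2.7) can be improved. Take $X=\mathbb R$, $K=\mathbb R_+$, $x_0=0$, $\nu=2$, $\gamma>0$, and
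$$F(x)=-\xi^2+\varepsilon x^2+\psi(|x|),\qquad\psi(t):=\frac{t^2(1-2\gamma t)}{1-\gamma t},\qquad|x|<1/\gamma,$$
with $\varepsilon>0$. The function $\psi$ increases up to $t=(7-\sqrt{17})/(8\gamma)$ and then decreases. Its maximum is $(71-17\sqrt{17})/(16\gamma^2)$.

If equality holds in (2.6) and $\tau\le\tau_*$, then $\tau\xi$ is the first positive root of $\psi=\xi^2$. Hence $d(0,S)\to\tau\xi$ as $\varepsilon\downarrow0$. If (2.7) fails, then $S$ is empty for small $\varepsilon$. We do not claim sharpness within the smaller class of analytic maps.

**Remark 2.2.** Strict inequalities are also covered by (2.1). Let $K\subseteq\mathbb R^m$ be a convex cone and let $z\in\operatorname{ri}K$. Then $\overline K+tz\subseteq K$ for $t>0$. If (2.1) holds for $\overline K$, apply it to $g-tz$ and let $t\downarrow0$. This gives (2.1) for $K$ with the same constant.

## 3. Notation and auxiliary lemmas

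We use two known results.

- **Stegall's principle** [20]. Let $f$ be continuous and bounded below on a nonempty closed bounded subset of a Hilbert space. Then $f+\ell$ attains its minimum on that set for continuous linear functionals $\ell$ of arbitrarily small norm.
- **Jensen's lemma** [8, Lemma A.3]. Let $f$ be semiconcave (for instance, $C^{1,1}$) near a strict local minimizer in $\mathbb R^N$. In every neighborhood of that point, the points that locally minimize $f+\ell$ for some linear $\ell$ form a set of positive measure.

The use of Jensen's lemma below follows the second-order calculus of viscosity solutions; see [8, 14]. The use of $\partial_B\Pi$ to describe curvature is familiar in conic optimization [21].

In this section $K\subseteq\mathbb R^m$ is closed and convex, and $d_K:=d(\cdot,K)$. Outside $K$, the gradient $\nabla d_K=(I-\Pi)/d_K$ is locally Lipschitz.

**Lemma 3.1.** *Let $\Pi$ be differentiable at $y\notin K$. Put $P:=\Pi'(y)$, $z:=\Pi(y)$, $\rho:=d_K(y)$ and $\lambda:=(y-z)/\rho$. Then $P$ is symmetric, $0\preceq P\preceq I$, and $P\lambda=0$. For every $t>0$, the map $\Pi$ is differentiable at $y_t:=z+t(y-z)$. Moreover, $\nabla^2d_K(y_t)\lambda=0$, and*
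$$\rho\,\nabla^2d_K(y_t)=(I-P)\big(P+t(I-P)\big)^{-1}\quad\text{on }\lambda^\perp. \tag{3.1}$$

*Proof.* The map $\Pi$ is nonexpansive, is the gradient of a convex function, and is constant on the ray $z+\mathbb R_+\lambda$. This gives the properties of $P$.

Let $J_t:=\Pi+t(I-\Pi)$. Since $\Pi\circ J_t=\Pi$, the map $J_t$ has the Lipschitz inverse $J_{1/t}$. Its derivative $P+t(I-P)$ at $y$ is invertible. Hence $J_{1/t}$ is differentiable at $y_t$, and so is $\Pi=\Pi\circ J_{1/t}$, with
$$\Pi'(y_t)=P\big(P+t(I-P)\big)^{-1}.$$
Differentiating $d_K\nabla d_K=I-\Pi$ at $y_t$ gives $t\rho\,\nabla^2d_K(y_t)+\lambda\lambda^\top=I-\Pi'(y_t)$. The remaining claims follow. □

**Lemma 3.2.** *Let $X_0$ be finite dimensional and let $G:X_0\to\mathbb R^m$ be $C^2$ near $\hat x$. Suppose that $G(\hat x)\notin K$ and that $\hat x$ locally minimizes $u(x):=d_K(G(x))+\frac\theta2\|x\|^2$. For each $\varepsilon>0$, there are $x\in B(\hat x,\varepsilon)$ and $y\in B(G(\hat x),\varepsilon)\setminus K$ such that $\Pi$ is differentiable at $y$ and, for all $h\in X_0$,*
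$$\langle\nabla^2d_K(y)G'(x)h,G'(x)h\rangle+\langle\nabla d_K(y),G''(x)(h,h)\rangle+(\theta+\varepsilon)\|h\|^2\ge0. \tag{3.2}$$

*Proof.* Put $\hat y:=G(\hat x)$ and $\hat\lambda:=\nabla d_K(\hat y)$, and define
$$f(x,y):=d_K(y)+\langle\hat\lambda,G(x)-y\rangle+\frac N2\|G(x)-y\|^2+\frac\theta2\|x\|^2+\frac\varepsilon4\|x-\hat x\|^2.$$
The function $d_K$ is convex and $\nabla d_K\circ G$ is Lipschitz near $\hat x$. So, for a constant $C$ independent of $N$,
$$f(x,y)\ge u(x)-C\|x-\hat x\|\,\|G(x)-y\|+\frac N2\|G(x)-y\|^2+\frac\varepsilon4\|x-\hat x\|^2.$$
Fix $N>C^2/\varepsilon$. Then $(\hat x,\hat y)$ is a strict local minimizer of the $C^{1,1}$ function $f$.

By Jensen's lemma and Rademacher's theorem, there are $(x_k,y_k)\to(\hat x,\hat y)$ such that $\Pi$ is differentiable at $y_k$ and $\nabla^2f(x_k,y_k)\succeq0$. Evaluating this Hessian on $(h,G'(x_k)h)$ gives
$$\langle\nabla^2d_K(y_k)G'(x_k)h,G'(x_k)h\rangle+\langle\hat\lambda+N(G(x_k)-y_k),G''(x_k)(h,h)\rangle+\Big(\theta+\frac\varepsilon2\Big)\|h\|^2\ge0.$$
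Both $\hat\lambda+N(G(x_k)-y_k)$ and $\nabla d_K(y_k)$ tend to $\hat\lambda$. Thus (3.2) holds for large $k$. □

**Lemma 3.3.** *Let $\bar x\in S$ and $\theta\in\mathbb R$.*

(a) *The number $\theta$ is admissible for $(F,\bar x,0)$ if and only if $\operatorname{ind}(H_{\lambda,P}+\theta\|\cdot\|^2)\ge q(P)$ for all $(\lambda,P)\in\Sigma_0$.*

(b) *In that case, there is $\eta>0$ such that $\theta+\eta$ is admissible for $(G,x,\delta)$ whenever $0\le\delta\le\eta$ and $\|G^{(j)}(x)-F^{(j)}(\bar x)\|\le\eta$ for $j=0,1,2$. In particular, $\mu>\theta$.*

*Proof.* (a) Fix a pair and write $q=q(P)$. The map $L(h,v):=Ah-Pv$ has rank $m-q$. On $\ker L$ we have $\Psi(h,v)=H_{\lambda,P}(h)+\theta\|h\|^2$.

An $m$-dimensional negative subspace of $\Psi$ meets $\ker L$ in dimension at least $q$. This intersection projects injectively into $X_P$, since $\Psi(0,v)=0$ on $\ker L$. This proves one implication.

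Conversely, lift a $q$-dimensional negative subspace of $X_P$ to $\ker L$ by $v=P^\dagger Ah$. Add an $(m-q)$-dimensional subspace on which $L$ is injective. On the resulting $m$-dimensional space, $\Psi$ is negative at every nonzero point where $L$ vanishes. By compactness of the unit sphere, it is negative definite for large $\sigma$.

(b) If the claim fails, take $\eta_k\to0$ and pairs $(\lambda_k,P_k)$ that violate the index requirement for every $\sigma$. The graphs of $N_K$ and $\partial_B\Pi$ are closed, so a subsequence converges to a pair in $\Sigma_0$. For that pair, choose $\sigma$ and an $m$-dimensional negative subspace of $\Psi$. On this fixed subspace, and with this $\sigma$, the forms belonging to the sequence converge to $\Psi$. They are therefore eventually negative definite, a contradiction.

Taking $(G,x,\delta)=(F,\bar x,0)$ and using (a) gives $\mu\ge\theta+\eta$. □

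## 4. Proofs of the main results

**Proof of Theorem 2.1.** Clearly (iii) implies (ii). If $x\in S_g$, then $e_{g-y}(x)\le\|y\|$, so (ii) implies (i).

Assume (i), with constant $\varepsilon_0$. We choose $\theta>0$ small, and then $\varepsilon\in(0,1)$ so small that $\varepsilon+\sqrt{2\varepsilon/\theta}$ is less than $1$, $\varepsilon_0$ and the radius of $U$. Let $\|g\|_U<\varepsilon$, $x_1\in B(\bar x,\varepsilon)$, and $y_1\in\Phi(x_1)+g(x_1)$ with $0<\|y_1\|<\varepsilon$. We claim that
$$d(x_1,S_g)\le r:=\sqrt{2\|y_1\|/\theta}. \tag{4.1}$$

Suppose not. Apply Stegall's principle on the part of the graph of $\Phi+g$ where $\|x-x_1\|\le r$ and $\|y\|\le2\|y_1\|$. For arbitrarily small $a\in X$ and $b\in Y$, the function
$$f(x,y):=\|y\|+\langle b,y\rangle+\theta\|x-x_1\|^2+\langle a,x\rangle$$
attains its minimum there, say at $(\hat x,\hat y)$. Take $\|a\|\le\theta$ and $\|b\|\le1/2$, and so small that comparison with $(x_1,y_1)$ gives
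$$\|\hat y\|+\theta\|\hat x-x_1\|^2<2\|y_1\|.$$
Then $(\hat x,\hat y)$ is a local minimizer on the whole graph. Also $\hat y\ne0$, since (4.1) fails.

Put
$$w:=\hat y/\|\hat y\|,\qquad\kappa:=1+\langle b,w\rangle\ge\tfrac12,\qquad p:=a+2\theta(\hat x-x_1).$$
Define a quadratic map by
$$\hat g(\hat x+h):=g(\hat x)+g'(\hat x)h+\tfrac12g''(\hat x)(h,h)-\hat y+\kappa^{-1}\big(\langle p,h\rangle+2\theta\|h\|^2\big)w.$$
Since $\|p\|\le3\theta$, we have $\|\hat g\|_U\le C(\varepsilon+\theta)$, where $C$ depends only on the radius of $U$. We may thus assume that $\theta$ and $\varepsilon$ were chosen so that $\|\hat g\|_U<\varepsilon_0$.

Now $\hat x\in S_{\hat g}\cap B(\bar x,\varepsilon_0)$. By stability, there are $s_k\downarrow0$ and $h_k\to0$ with $-s_kw\in(\Phi+\hat g)(\hat x+h_k)$. Hence $(\Phi+g)(\hat x+h_k)$ contains a point
$$y_k=\hat y-\Big(s_k+\kappa^{-1}\big(\langle p,h_k\rangle+2\theta\|h_k\|^2\big)\Big)w+o(\|h_k\|^2).$$
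The function $\|y\|+\langle b,y\rangle$ is Lipschitz, and it is linear with slope $\kappa$ on the ray $\mathbb R_+w$. Therefore
$$f(\hat x+h_k,y_k)-f(\hat x,\hat y)=-\kappa s_k-\theta\|h_k\|^2+o(\|h_k\|^2)<0$$
for large $k$. This contradicts local minimality and proves (4.1).

Thus (2.1) holds with $c_0:=\sqrt{2/\theta}$ when $e_g(x)<\varepsilon$. In particular, $d(\bar x,S_g)\le c_0\sqrt\varepsilon$. If $e_g(x)\ge\varepsilon$, then
$$d(x,S_g)\le\varepsilon+c_0\sqrt\varepsilon\le(1+c_0)\,e_g(x)^{1/2}.$$
This proves (iii). □

**Proof of Theorem 2.3(a).** We may take $x_0=0$ and $\beta>0$. Suppose that there is no solution in $\overline{B(0,r)}$. In this proof, $\Psi$ denotes (2.5) with $\theta+\delta$ in place of $\theta$.

A negative subspace and a value of $\sigma$ that work for one pair $(\lambda,P)$ also work for all nearby pairs. By compactness of $\Sigma_\delta$, finitely many subspaces suffice. Choose a finite-dimensional $X_0\supseteq\operatorname{im}A^*$ such that they all lie in $X_0\times\mathbb R^m$.

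Minimize $d_K(F(x))+\frac\theta2\|x\|^2$ over the closed ball of radius $r$ in $X_0$. Its value is $\beta$ at $0$ and exceeds $\beta$ on the boundary. So it has an interior minimizer $\hat x$, and
$$0<d_K(F(\hat x))\le\beta,\qquad\big\|\langle\nabla d_K(F(\hat x)),F'(\hat x)\,\cdot\,\rangle|_{X_0}\big\|\le\theta r. \tag{4.2}$$

Apply Lemma 3.2 with a small $\varepsilon$ to obtain $x$ and $y$. Put
$$z:=\Pi(y),\qquad\lambda:=\nabla d_K(y),\qquad P:=\Pi'(z+\lambda),\qquad D:=(I-\lambda\lambda^\top)F'(x)|_{X_0}.$$
The derivative $P$ exists by Lemma 3.1. By (4.2) and $\delta>\omega+\beta+\theta r$, for small $\varepsilon$ we have
$$\|z-F(0)\|<\delta,\qquad\|A^*\lambda\|<\delta,\qquad\|D-A|_{X_0}\|<\delta,\qquad\omega+\varepsilon<\delta.$$
Thus $(\lambda,P)\in\Sigma_\delta$, and $\Psi$ is negative definite on some $m$-dimensional $E\subseteq X_0\times\mathbb R^m$.

The map $(h,v)\mapsto Dh-Pv$ takes values in $\lambda^\perp$, which has dimension $m-1$. So $Dh=Pv$ for some nonzero $(h,v)\in E$. Then $\|Ah-Pv\|\le\delta\|h\|$, and $\Psi(h,v)<0$ yields
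$$\langle\lambda,Q(h,h)\rangle+\langle Pv,v-Pv\rangle+(\theta+\delta)\|h\|^2<0. \tag{4.3}$$

Apply (3.1) with base point $z+\lambda$ and $t=d_K(y)$. For each eigenvalue $p\in[0,1]$ of $P$,
$$\frac{p^2(1-p)}{p+t(1-p)}\le p(1-p).$$
Consequently
$$\langle\nabla^2d_K(y)F'(x)h,F'(x)h\rangle=\langle\nabla^2d_K(y)Pv,Pv\rangle\le\langle Pv,v-Pv\rangle.$$
Together with $\|F''(x)-Q\|\le\omega$, this makes (4.3) contradict (3.2). □

**Proof of Theorems 2.2 and 2.3(b).** Lemma 3.3 with $\theta=0$ shows that (2.4) is equivalent to $\mu>0$.

*Sufficiency.* Let $0<\theta<\mu$ and take $\eta$ from Lemma 3.3(b). Put $\delta:=\eta$ and $\omega:=\eta/2$. As $x_0\to\bar x$ and $\|g\|_U\to0$, the numbers $\beta$ and $r$ for $F+g$ tend to zero. So do the oscillations of $F+g$ and its first two derivatives on $\overline{B(x_0,r)}$. Hence the hypotheses of Theorem 2.3(a) eventually hold.

This gives (2.1) with $c=\sqrt{2/\theta}$, so $\bar x$ is stable. It also proves Theorem 2.3(b), once we know that stability implies $\mu>0$.

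*Necessity and the lower bound.* Let $\theta>\max\{\mu,0\}$. We construct arbitrarily small affine maps $g$ with
$$e_g(\bar x)>0\quad\text{and}\quad d(\bar x,S_g)\ge\sqrt{2e_g(\bar x)/\theta}. \tag{4.4}$$
If $\mu>0$, this gives the lower bound for $c$. If $\mu\le0$, it rules out (2.1), so $\bar x$ is unstable by Theorem 2.1.

*Step 1: removing the negative directions.* Choose $\mu<\theta_0<\theta_1<\theta$. By (2.3), some pair $(\lambda,P)\in\Sigma_0$ satisfies
$$\operatorname{ind}(H_{\lambda,P}+\theta_0\|\cdot\|^2)\le q(P)-1.$$
Let $N\subseteq X_P$ be the negative spectral subspace of this form. Its dimension is at most $q(P)-1$, and the form is nonnegative on $X_P\cap N^\perp$.

The space $W:=(\operatorname{im}A+\operatorname{im}P+\mathbb R\lambda)^\perp$ has dimension $q(P)-1$. So there is an operator $L:X\to W$ of arbitrarily small norm with $\ker L=N^\perp$. Put $D:=A+L$, and note that $D^*\lambda=0$.

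If $Dh\in\operatorname{im}P$, then $Lh\in W\cap(\operatorname{im}A+\operatorname{im}P)=\{0\}$. Hence $Dh=Ah$ and $h\in X_P\cap N^\perp$. We have shown that
$$Dh\in\operatorname{im}P\ \Longrightarrow\ \langle\lambda,Q(h,h)\rangle+\langle Dh,(P^\dagger-I)Dh\rangle+\theta_0\|h\|^2\ge0. \tag{4.5}$$

*Step 2: realizing the curvature.* Choose points of differentiability $y_k\to F(\bar x)+\lambda$ with $P_k:=\Pi'(y_k)\to P$. Then
$$z_k:=\Pi(y_k)\to F(\bar x),\qquad d_K(y_k)\to1,\qquad\lambda_k:=\nabla d_K(y_k)\to\lambda.$$
Put $y_k':=z_k+(y_k-z_k)/k$, $M_k:=\nabla^2d_K(y_k')$ and $D_k:=(I-\lambda_k\lambda_k^\top)D$. Then $y_k'\to F(\bar x)$ and $D_k\to D$. We claim that, for large $k$,
$$\langle\lambda_k,Q(h,h)\rangle+\langle M_kD_kh,D_kh\rangle+\theta_1\|h\|^2\ge0\quad\text{for all }h\in X. \tag{4.6}$$

Otherwise, along a subsequence, (4.6) fails at unit vectors $h_k$, and $w_k:=D_kh_k$ converges to some $w$. The numbers $\langle M_kw_k,w_k\rangle$ are then bounded above. The right side of (3.1) is nonincreasing in $t$. Thus, for each fixed $t>0$,
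$$\liminf_k\,\langle M_kw_k,w_k\rangle\ge\big\langle(I-P)(P+t(I-P))^{-1}w,w\big\rangle.$$
Letting $t\downarrow0$ shows that $w\in\operatorname{im}P$ and that the lower limit is at least $\langle w,(P^\dagger-I)w\rangle$.

The operator $D$ has finite rank and $Dh_k\to w$. Therefore $h_k':=h_k+D^\dagger(w-Dh_k)$ satisfies $Dh_k'=w$ and $h_k'-h_k\to0$. Comparing (4.5) at $h_k'$ with the failure of (4.6) at $h_k$ gives $\theta_0\ge\theta_1$. This contradiction proves (4.6).

*Step 3: the perturbed system.* Fix a large $k$, let $\rho:=d_K(y_k')>0$, and set
$$G(x):=F(x)+y_k'-F(\bar x)+(D_k-A)(x-\bar x).$$
The function $d_K$ has a second-order expansion at $y_k'$, and $D_k^*\lambda_k=0$. By (4.6), there is $r_0>0$ such that
$$d_K(G(\bar x+h))\ge\rho-\frac\theta2\|h\|^2\quad\text{for }\|h\|\le r_0.$$

For $0<s<\rho$, let $g:=G-F-(\rho-s)\lambda_k$. This map is affine, and it is as small as we wish when $L$ is small and $k$ is large. Since $(F+g)(\bar x)=z_k+s\lambda_k$, we have $e_g(\bar x)=s$.

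Any $\bar x+h\in S_g$ satisfies $d_K(G(\bar x+h))\le\rho-s$. So either $\|h\|>r_0$ or $\theta\|h\|^2/2\ge s$. For small $s$ this is (4.4). □

The last proof combines a continuous choice of directions with Brouwer's theorem. The dimension count is in the spirit of the index arguments of [2].

**Proof of Theorem 2.4.** Take $x_0=0$ and put $r:=\tau\xi$. Condition (2.6) gives $\gamma r/(1-\gamma r)\le1-\tau^{-2}$. By assumptions 1 and 3,
$$d(F(0),K)+\|F(h)-T_0(h)\|\le\nu r^2/2\qquad(\|h\|\le r). \tag{4.7}$$

Let $\Lambda$ be the set of unit vectors in $K^*$. If it is empty, then $K=\mathbb R^m$ and there is nothing to prove. Otherwise, compactness gives a finite-dimensional $X_0\subseteq X$ and numbers $\nu'>\nu$ and $b>0$ with the following property. For every $\lambda\in\Lambda$, the symmetric operator $Q_\lambda$ representing $\langle\lambda,Q\rangle$ on $X_0$ has at least $m$ eigenvalues greater than $\nu'+b$.

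Let $C_\lambda$ be the positive part of $Q_\lambda-\nu'I$, and let $a_\lambda$ be the projection of $A^*\lambda$ onto $X_0$. Both are Lipschitz in $\lambda$. We claim that, for almost every $v$ in the unit ball of $X_0$,
$$C_\lambda(a_\lambda+v)\ne0\quad\text{for all }\lambda\in\Lambda. \tag{4.8}$$

Take an $\varepsilon$-net of $\Lambda$ with $O(\varepsilon^{1-m})$ points. If (4.8) fails, then $\|C_\lambda(a_\lambda+v)\|=O(\varepsilon)$ at some point of the net. For a fixed $\lambda$, this confines $v$ to a set of measure $O(\varepsilon^m)$, because $C_\lambda$ has $m$ eigenvalues greater than $b$. The exceptional set thus has measure $O(\varepsilon)$ for every $\varepsilon$, which proves the claim.

Choose $v$ satisfying (4.8) and $z\in\operatorname{ri}K$ so small that $r\|v\|+\|z\|<(\nu'-\nu)r^2/2$. Define the continuous map
$$h(\lambda):=r\,\frac{C_\lambda(a_\lambda+v)}{\|C_\lambda(a_\lambda+v)\|}.$$
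Since $h(\lambda)\in\operatorname{im}C_\lambda$, we have $\langle Q_\lambda h(\lambda),h(\lambda)\rangle\ge\nu'r^2$. Since $C_\lambda\succeq0$, we have $\langle a_\lambda+v,h(\lambda)\rangle\ge0$. Also $\langle\lambda,F(0)\rangle\ge-d(F(0),K)$. With (4.7), these give
$$\langle\lambda,F(h(\lambda))-z\rangle\ge(\nu'-\nu)r^2/2-r\|v\|-\|z\|>0\qquad(\lambda\in\Lambda). \tag{4.9}$$

Suppose that $F(x)-z\notin\overline K$ throughout the closed ball of radius $r$ in $X_0$. Let $\lambda(x)$ be the unit vector pointing from $F(x)-z$ to its projection on $\overline K$. Then $\lambda(x)$ is continuous, belongs to $\Lambda$, and satisfies $\langle\lambda(x),F(x)-z\rangle<0$. By Brouwer's theorem, $x\mapsto h(\lambda(x))$ has a fixed point, which contradicts (4.9).

Hence $F(x^*)\in z+\overline K\subseteq\operatorname{ri}K$ for some $x^*$ with $\|x^*\|\le r$. □

## 5. Applications

When $K$ is locally a cone, a single matrix $P$ decides stability.

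**Corollary 5.1.** *In the setting of Theorem 2.2, suppose that $K$ coincides near $F(\bar x)$ with $F(\bar x)+C$, where $C$ is a closed convex cone. Put $Z:=C\cap(-C)$. Then $\bar x$ is stable if and only if, for every nonzero $\lambda\in C^*$ with $A^*\lambda=0$, the form $\langle\lambda,Q(h,h)\rangle$ is positive definite on a subspace of $A^{-1}Z$ of dimension $\operatorname{codim}(\operatorname{im}A+Z)$.*

*Proof.* The outward normals at $F(\bar x)$ are the elements of $-C^*$. Near the points occurring in (2.2) with $\delta=0$, the projections onto $K$ and $F(\bar x)+C$ agree.

On the open set $Z-\operatorname{ri}C^*$, the projection onto $C$ is the orthogonal projection $P_0$ onto $Z$. So $P_0$ occurs in $\Sigma_0$ with every multiplier. Every other $P$ is the identity on $Z$. Restricting (2.5) to $X\times Z$ therefore shows that its index for $P$ is at least its index for $P_0$. By Lemma 3.3(a), condition (2.4) need only be checked for $P_0$, where it is the stated condition. □

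Consider the systems $f_i(x)\ge0$, $g_j(x)=0$ of [9, 15]. Let $s$ be the number of constraints active at $\bar x$, and let $J$ be their joint derivative. By Corollary 5.1, stability is equivalent to the following condition. For every nonzero $(u,v)$ with $u\ge0$ supported on the active inequalities and
$$\sum u_if_i'(\bar x)+\sum v_jg_j'(\bar x)=0,$$
the form $\sum u_if_i''(\bar x)+\sum v_jg_j''(\bar x)$ is positive definite on a subspace of $\ker J$ of dimension $s-\operatorname{rank}J$. In particular, if $s>\dim X$, then Robinson's condition is necessary for stability.

The corollary also covers $F(x)\succeq0$. Choose a basis in which $F(\bar x)=\operatorname{diag}(D,0)$ with $D\succ0$. The local analytic diffeomorphism
$$M\mapsto(M_{11}-D,\ M_{12},\ M_{22}-M_{21}M_{11}^{-1}M_{12})$$
takes the semidefinite cone to the product of a linear space and a smaller semidefinite cone. On a small ball $U$, it preserves $C^2$-smallness of perturbations and changes residuals by bounded factors. It therefore preserves property (iii) of Theorem 2.1. So stability is decided by applying Corollary 5.1 to the Schur complement of $F$.

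The next result is a second-order counterpart of the radius theorem of [10].

**Corollary 5.2.** *In the setting of Theorem 2.2, let $0<\mu<\infty$. Then $\mu$ is the infimum of $\|g''(\bar x)\|$ over all $C^2$ maps $g$ such that $g(\bar x)=0$, $g'(\bar x)=0$, and $\bar x$ is unstable for $F+g$.*

*Proof.* Such a map does not change $\Sigma_0$, and it changes $\mu$ by at most $\|g''(\bar x)\|$. Conversely, let $t>\mu$ and choose a pair with $\operatorname{ind}(H_{\lambda,P}+t\|\cdot\|^2)<q(P)$. Then $g(x)=\frac t2\|x-\bar x\|^2\lambda$ destroys (2.4). □

At a singular solution, the linearized subproblem of Newton's method may be infeasible. Near a stable solution, the quadratic subproblem is always feasible.

**Corollary 5.3.** *In the setting of Theorem 2.2, let $\bar x$ be stable, let $F''$ be $L$-Lipschitz near $\bar x$, and let $c>\sqrt{2/\mu}$. For every $x_0$ close enough to $\bar x$, one can choose successively $x_{k+1}$ with*
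$$T_{x_k}(x_{k+1})\in K,\qquad\|x_{k+1}-x_k\|\le c\,e(x_k)^{1/2}.$$
*Every such sequence converges to a solution, and $e(x_{k+1})\le\frac16Lc^3\,e(x_k)^{3/2}$.*

*Proof.* The maps $T_{\bar x}$ and $F$ have the same $\mu$, and $\|T_x-T_{\bar x}\|_U\to0$ as $x\to\bar x$. Theorem 2.2, applied to $T_{\bar x}$, therefore gives the required step at every $x$ near $\bar x$. Taylor's formula gives the estimate for the residual. If $x_0$ is close enough to $\bar x$, the residuals decrease at least by a factor of four at each step. The total length of the steps is then at most $2c\,e(x_0)^{1/2}$. So the iterates stay near $\bar x$ and converge to a solution. □

**Remark 5.1.** We have no analogue of Theorem 2.2 for general convex sets in an infinite-dimensional $Y$. For equations on a separable $X$, however, stability forces $A=F'(\bar x)$ to have finite corank.

Suppose that the corank is infinite. For each $\varepsilon>0$, the spectral subspace $Y_\varepsilon$ of $AA^*$ for $[0,\varepsilon^2]$ is then infinite dimensional. Choose a unit vector $\lambda\in Y_\varepsilon$ and a linear isometry $V:X\to Y_\varepsilon\cap\lambda^\perp$. Let $R$ be the orthogonal projection onto $Y_\varepsilon^\perp$, and put $D:=RA+\varepsilon V$. Then
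$$\|D-A\|\le2\varepsilon,\qquad D^*\lambda=0,\qquad\|Dh\|\ge\varepsilon\|h\|.$$
If $F(\bar x+h)+(D-A)h=s\lambda$ with $h$ small, then $\|Dh\|=O(\|h\|^2)$. This forces $h=0$ and $s=0$, so $\bar x$ is unstable.
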